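\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}

\title{Adaptivity in Value of Information:\\ Tight Bounds for Batch Greedy under Arbitrary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
In Bayesian experimental design, a policy runs noisy tests to learn which of $n$ hypotheses is true, and then makes a decision. The value of the information it gathers is not adaptive submodular. Esfandiari, Karbasi and Mirrokni asked whether this value can nevertheless be maximized in few adaptive rounds. We show that it can, for arbitrary conditionally independent tests, by the standard policy that fills each batch greedily by mutual information. With $O(\log(n/\eps))$ rounds and $O(k\log n/\eps^2)$ tests, this policy comes within $\eps$ of the best fully sequential policy with $k$ tests, simultaneously for all utilities with values in $[0,1]$. The number of tests is optimal up to a constant factor, regardless of computation. Indeed, on some instances with $k=n^{\Omega(1)}$, lowering it by a constant factor raises the required number of rounds from $O(\log n)$ to $\Omega(k/\log n)$. When tests can be repeated, we show that the optimal overhead with $r\le\log n$ rounds is $n^{1/r}$ up to logarithmic factors, and that the same policy attains it. Finally, we show that the guarantee of Chen, Hassani, Karbasi and Krause for sequential information maximization holds without its dependence on the noise, and holds even if tests are run $k$ at a time.
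\end{abstract}

\section{Introduction}

Choosing which experiments to run is a basic problem in statistics and machine learning \cite{lindley,howard}. It arises in diagnosis, active learning \cite{ec2,batchbald} and active hypothesis testing \cite{nj}. An optimal policy looks at each outcome before it chooses the next test. In practice, outcomes take time to arrive, so tests are run in batches. The usual rule is to fill each batch greedily with the tests that carry the most information about the unknown hypothesis.

For adaptive submodular objectives, Esfandiari, Karbasi and Mirrokni \cite{ekm} showed that polylogarithmically many batches recover the guarantees of the sequential greedy policy. Their bound on the number of rounds relies on the fact that the marginal value of an item never increases. Information does not have this property. A test that checks a single hypothesis is almost useless under a uniform prior, yet it is worth a full bit once that hypothesis has only one rival. Their paper ends by asking for a semi adaptive policy for the value of information, in the setting of \cite{chkk}. In this paper we answer that question and determine what batching costs. We first describe the model and then state our results.

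\subsection{Notations}

A hypothesis $Y$ is drawn from a prior $p$ on $[n]$, where $n\ge2$. There is a finite set $E$ of \emph{tests}, whose size will not appear in our guarantees. Test $e$ has an outcome $\Phi(e)$ in a finite set $\Omega$. Given $Y=y$, the outcomes are independent and $\Phi(e)$ has a known law $P_{y,e}$. We write $P_y=(P_{y,e})_{e\in E}$ and assume nothing about these laws. As in \cite{chkk}, the noise is \emph{persistent}: each test has only one outcome. Tests that can be rerun with fresh noise are called \emph{repeatable}. They form the special case in which every test has many copies. Noiseless tests may be regarded as repeatable.

A \emph{partial realization} $\psi$ records the outcomes of a set $\dom(\psi)$ of tests. A \emph{policy} chooses tests on the basis of earlier outcomes, and $\Psi^\pi$ denotes the partial realization at which policy $\pi$ stops. In one \emph{round}, a policy chooses a set of tests and then sees all of their outcomes. Bounds on the numbers of tests and rounds hold for every realization. Our objectives are averages over the random bits of a policy, so it suffices to consider deterministic policies.

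Entropy $H$ and mutual information $I$ are measured in nats, so $H(Y)\le\ln n$. The squared Hellinger distance is
\[
h(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2\in[0,2].
\]
We use the standard facts that $\sqrt h$ is a metric, $h$ is convex, $h(P,Q)\le\KL(P\|Q)$, and total variation distance is at most $\sqrt h$. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements.

\subsection{Problem Formulation}

In the \emph{value of information} problem, we are given a finite set of decisions and a utility $u(a,y)\in[0,1]$ for making decision $a$ under hypothesis $y$. The value of a policy is
\[
f_u(\pi)=\E\Big[\max_a\E[u(a,Y)\mid\Psi^\pi]\Big].
\]
In \emph{information maximization}, the objective is $I(\pi)=I(Y;\Psi^\pi)$. In both problems the benchmark is an arbitrary fully sequential policy $\pi^*$ that runs at most $k$ tests.

We study the batch greedy policy $\pi_{r,b}$ of Algorithm~\ref{alg}, which uses $r$ rounds and at most $\ell=rb$ tests. For $b=1$ it is the classical rule of running the most informative test. For larger $b$ it is known in active learning as BatchBALD \cite{batchbald}. The policy is not given the utility $u$.

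\begin{algorithm}[H]
\caption{Batch Greedy Policy $\pi_{r,b}$}\label{alg}
\begin{algorithmic}[1]
\Require Tests $E$, prior $p$, laws $P_{y,e}$, number of rounds $r$, batch size $b$
\State $\psi\gets\emptyset$
\For{$i=1$ to $r$}
\State $S\gets\emptyset$
\While{$|S|<b$ and $S\cup\dom(\psi)\ne E$}
\State add to $S$ a test $e\notin S\cup\dom(\psi)$ that maximizes $I(Y;\Phi(e)\mid\Phi(S),\psi)$
\EndWhile
\State run all tests in $S$ and add their outcomes to $\psi$
\EndFor
\State \Return $\psi$
\end{algorithmic}
\end{algorithm}

\subsection{Our Contributions}

We address the following question.
\begin{quote}
Without diminishing returns, and without any bound on the noise, how many rounds and tests does it take to match the best sequential experiment?
\end{quote}
Our results are as follows.
\begin{itemize}
\item With $O(\log(n/\eps))$ rounds and $O(k\log n/\eps^2)$ tests, batch greedy has value at least $f_u(\pi^*)-\eps$ for every $u$ and every $\pi^*$ (Theorem~\ref{thm:main}). In fact, its observations suffice to simulate those of $\pi^*$. With only $r$ rounds, the number of tests grows by a factor $(n/\eps)^{O(1/r)}$.
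\item The bound $k\log n/\eps^2$ is tight. On some instances, every policy that uses a small constant fraction of this budget needs $\Omega(k/\log n)$ rounds (Theorem~\ref{thm:hard}). For fixed $\eps$, the worst-case price of batching is therefore $\Theta(\log n)$ for every number of rounds between $\log n$ and $n^{1/5}$.
\item For repeatable tests and fixed $\eps$, it suffices to run $r$ batches of size $O(n^{1/r}k\log n)$ (Theorem~\ref{thm:repeat}). This is optimal up to a factor $O(\log^2n)$. In both noise models, $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient for a polylogarithmic overhead.
\item For information maximization, batch greedy with any batch size $b\le k$ obtains $(1-\eps)(I(\pi^*)-\delta)$ after $O(k\log(n/\delta)\log(2/\eps))$ tests (Corollary~\ref{cor:info}). For $b=k$ this takes $O(\log(n/\delta)\log(2/\eps))$ rounds. The bound of \cite{chkk} requires $b=1$ and has an additional factor that depends on the noise and can be arbitrarily large.
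\end{itemize}

\section{Related Work}

Under conditional independence, mutual information is a submodular set function, so greedy selection competes with the best fixed set of tests \cite{kg}. This benchmark is still used in recent work \cite{balar}, but binary search shows that it can be exponentially weaker than the best policy. The closest guarantee against the best policy is due to Chen, Hassani, Karbasi and Krause \cite{chkk}. They show that $\ell$ sequential greedy tests collect information at least
\[
\big(I(\pi^*)-\delta\big)\Big(1-\exp\Big(-\Omega\Big(\frac{S_{\min}\,\ell}{k\log(n/\delta)}\Big)\Big)\Big),
\]
where $S_{\min}\le1$ measures the separability of the noise channels. They also give examples with small $S_{\min}$ on which greedy does poorly. Our results show that a logarithmic increase of the budget overcomes every such example. Other approaches replace the value of information by a surrogate objective \cite{ec2,surrogates,eced}. These policies are fully sequential, and their guarantees depend on the noise or on the joint distribution of all outcomes.

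Adaptive submodularity was introduced by Golovin and Krause \cite{gk}, and batch policies for it were developed in \cite{ck,ekm}. Trade-offs between rounds and cost for stochastic covering were obtained by Agarwal, Assadi and Khanna \cite{aak} and by Ghuge, Gupta and Nagarajan \cite{ggn}. The latter paper gives a trade-off of the form $s^{1/r}$ for $s$ explicit scenarios, which covers noiseless identification. With noise, the number of scenarios can be exponential in $|E|$. Our bounds depend only on the number of hypotheses.

Our proofs build on several known ideas. The \emph{information gap} of \cite{ekm} compares the best item chosen before a batch is observed with the best item chosen afterwards. Their policy ends a batch when these differ. We instead prove that they can differ only as much as the posterior has grown, by an argument related to leverage scores \cite{ss}. Chain rules for Hellinger distance appear in \cite{jayram,fhqr}, and the truncated form we need comes from a stopping argument of the kind used for Hellinger processes \cite{js}. Charging errors to the entropy of the prior is familiar from \cite{chkk,rvr}. Our main lower bound uses the binary tree that separates sequential from classical Rademacher complexity \cite{rst}, compressed to polynomially many tests and hypotheses.

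\section{Batch Greedy Versus Optimum}\label{sec:key}

Fix a policy $\pi^*$ with at most $k$ tests, and let $\pi=\pi_{r,b}$ and $\ell=rb$. Let $\Psi_i$ be the observations of $\pi$ after round $i$, let $\Psi=\Psi_r$, and let $p_i$ be the posterior of $Y$ given $\Psi_i$. Put $I_i=I(Y;\Psi_i\mid\Psi_{i-1})$, so that $\sum_iI_i=I(\pi)$. Let $Z=\Psi^{\pi^*}$, where both policies run on the same realization $\Phi$.

For a partial realization $\psi$ and a family of laws $q=(q_e)$, define $\Lambda(\psi,q)$ as follows. Run $\pi^*$, answer the tests in $\dom(\psi)$ according to $\psi$, and answer every other test $e$ by an independent draw from $q_e$. Then $\Lambda(\psi,q)$ is the law of the resulting observations. By conditional independence, the law of $Z$ given $(\Psi_i,Y)$ is $\Lambda(\Psi_i,P_Y)$.

Let $Y'$ be a fresh sample from the final posterior $p_r$. Then $(\Psi,Y')$ and $(\Psi,Y)$ have the same law. The quantity
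\[
D=\E\,h\big(\Lambda(\Psi,P_Y),\Lambda(\Psi,P_{Y'})\big)
\]
measures how well $\pi^*$ can still distinguish two hypotheses that $\pi$ finds plausible. Our upper bounds rest on the next lemma.

\begin{lemma}\label{lem:key}
For every $\eta\in(0,1)$,
\[
D\le4\eta+C\Big(\frac n{\eta^2}\Big)^{4/r}\frac k\ell\,I(\pi).
\]
\end{lemma}

The proof has three parts. After a greedy batch, every test that is fixed in advance carries little information. Among the hypotheses whose posterior did not grow much in that round, the same is true of tests chosen afterwards. Finally, a posterior cannot grow much in many rounds, since it never exceeds one. We set up these steps before proving the lemma.

\subsection{From Tests to Policies}

The following chain rule is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:chain}
Let $q,q'$ be families of laws and let $\psi$ be a partial realization. For observations $z$ of $\pi^*$, put $L(z)=\sum_{e\in\dom(z)\setminus\dom(\psi)}h(q_e,q'_e)$, and let $m=\E_{\Lambda(\psi,q)}\min(1,L)$. Then
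\[
h\big(\Lambda(\psi,q),\Lambda(\psi,q')\big)\le34m
\qquad\text{and}\qquad
\E_{\Lambda(\psi,q')}\min(1,L)\le70m.
\]
\end{lemma}

To measure a single test, let $\sigma_e(y)=\sqrt{P_{y,e}}\in\mathbb R^\Omega$. For a distribution $p'$ on $[n]$, write $\Var_{p'}(\sigma_e)=\min_v\sum_yp'(y)\|\sigma_e(y)-v\|^2$. Take $v$ to be the square root of the mixture $\sum_yp'(y)P_{y,e}$ and use $h\le\KL$. This shows that $\Var_{p'}(\sigma_e)$ is at most the mutual information between $Y$ and $\Phi(e)$ under the prior $p'$.

Suppose that $\Psi_{i-1}=\psi$ and that round $i$ selects the batch $S$. For every $e\notin S\cup\dom(\psi)$ we have
\begin{equation}\label{eq:greedy}
\E[\Var_{p_i}(\sigma_e)\mid\psi]\le I(Y;\Phi(e)\mid\Phi(S),\psi)\le\frac1b\,I(Y;\Phi(S)\mid\psi).
\end{equation}
To see the second inequality, note that the middle term equals $H(\Phi(e)\mid\Phi(S),\psi)-H(\Phi(e)\mid Y,\psi)$, which does not increase as $S$ grows. It is therefore at most each of the $b$ greedy gains, and these sum to $I(Y;\Phi(S)\mid\psi)$.

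\subsection{The Information Gap}

Inequality~\eqref{eq:greedy} bounds a maximum of expectations, whereas we need an expectation of maxima. The next lemma exchanges the two. Its loss does not depend on the number of tests.

\begin{lemma}\label{lem:gap}
Let $w(x,y)\ge0$ be a finite array with column sums $w(\cdot,y)$, and let $\mu$ be a probability distribution on the rows. Suppose that
\[
w(x,y)\le B\,\mu(x)\,w(\cdot,y)\qquad\text{for all }x,y.
\]
For a function $\sigma$ from the columns to a Euclidean space, let $V_x(\sigma)=\min_v\sum_yw(x,y)\|\sigma(y)-v\|^2$. Then every finite family $(\sigma_e)$ satisfies
\[
\sum_x\max_eV_x(\sigma_e)\le8B\max_e\sum_xV_x(\sigma_e).
\]
\end{lemma}

\begin{proof}
Let $V=\sum_xV_x$. We will find $\lambda_x\ge0$ with $\sum_x\lambda_x\le8B$ and $V_x(\sigma)\le\lambda_xV(\sigma)$ for all $\sigma$. Both forms add over coordinates, so we may assume that $\sigma$ is real valued. Discard the rows and columns that are zero, and write $w(x,\cdot)$ for the row sums.

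Use the inner product $\langle\sigma,\sigma'\rangle=\sum_yw(\cdot,y)\sigma(y)\sigma'(y)$. Then $V(\sigma)=\langle\sigma,\sigma\rangle-\langle\sigma,K\sigma\rangle$, where $K$ is the self-adjoint operator with
\[
\langle\sigma,K\sigma\rangle=\sum_x\frac{\big(\sum_yw(x,y)\sigma(y)\big)^2}{w(x,\cdot)}.
\]
Let $\varphi_j$ be an orthonormal eigenbasis of $K$, with eigenvalues $\kappa_j\in[0,1]$. The hypothesis gives
\[
\sum_j\kappa_j=\sum_{x,y}\frac{w(x,y)^2}{w(x,\cdot)\,w(\cdot,y)}\le B\sum_x\mu(x)\le B,
\]
so at most $2B$ eigenvalues exceed $1/2$. Write $\sigma=\sum_ja_j\varphi_j$, so that $V(\sigma)=\sum_ja_j^2(1-\kappa_j)$. Split $\sigma=\sigma^++\sigma^-$, where $\sigma^+$ consists of the terms with $\kappa_j>1/2$.

For $\sigma^-$, take $v=0$ and use the hypothesis again:
\[
V_x(\sigma^-)\le B\mu(x)\langle\sigma^-,\sigma^-\rangle\le2B\mu(x)V(\sigma).
\]
For $\sigma^+$, note that $\sqrt{V_x}$ is a seminorm, and that it vanishes on $\varphi_j$ if $\kappa_j=1$. The triangle and Cauchy--Schwarz inequalities give
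\[
V_x(\sigma^+)\le t_xV(\sigma),\qquad\text{where}\quad t_x=\sum_{j:\,1/2<\kappa_j<1}\frac{V_x(\varphi_j)}{1-\kappa_j}.
\]
Since $\sum_xV_x(\varphi_j)=1-\kappa_j$, we have $\sum_xt_x\le2B$. Hence $\lambda_x=4B\mu(x)+2t_x$ has the required properties.
\end{proof}

A single batch can multiply a posterior by a large factor, so we apply Lemma~\ref{lem:gap} to only part of the joint distribution. Fix a parameter $B\ge1$, which is used only in the analysis.

\begin{definition}[Calm Round]
Condition on $\Psi_{i-1}$. Let $X$ be the vector of outcomes in round $i$, and let $\mu$ be its law. For $y$ in the support of $p_{i-1}$, let
\[
R_i(y)=\frac{\Pr[X=x\mid Y=y]}{\mu(x)}\bigg|_{x=X}=\frac{p_i(y)}{p_{i-1}(y)}.
\]
Let $\theta_y$ be the largest $\theta\ge0$ such that $\theta\le B\Pr[R_i(y)\le\theta\mid Y=y]$. Round $i$ is \emph{calm} for $y$ if $R_i(y)\le\theta_y$. We write $\chi_i(y)$ for the indicator of this event, which is determined by $\Psi_i$ and $y$.
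\end{definition}

The largest $\theta$ exists because the admissible set contains $0$, is bounded by $B$, and is closed under increasing limits. We first show that rounds are usually calm for the true hypothesis.

\begin{lemma}\label{lem:calm}
For every fixed set $J$ of $j$ rounds, the probability that no round in $J$ is calm for $Y$ is at most $\sqrt n\,(2/\sqrt B)^j$.
\end{lemma}

\begin{proof}
Condition on $Y=y$ and on $\Psi_{i-1}$, and write $R_i=R_i(y)$. We have $\E[1/R_i]\le1$, and hence $\E[R_i^{-1/2}]\le1$. For every $t>0$ we also have $\Pr[\chi_i(y)=0,\ R_i\le t]\le t/B$. Indeed, this event is empty when $t\le\theta_y$, and for $t>\theta_y$ the bound follows from the maximality of $\theta_y$. Therefore
\[
\E\big[(1-\chi_i(y))R_i^{-1/2}\big]\le\int_0^\infty\min\Big(1,\frac1{Bs^2}\Big)\,ds=\frac2{\sqrt B}.
\]
Now condition only on $Y=y$. Since $p(y)\prod_iR_i=p_r(y)\le1$, the probability that no round in $J$ is calm is at most
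\[
p(y)^{-1/2}\,\E\Big[\prod_{i=1}^rR_i^{-1/2}\prod_{i\in J}(1-\chi_i(y))\Big]\le p(y)^{-1/2}(2/\sqrt B)^j,
\]
where we integrate out the rounds from last to first. Average over $y$ and use $\sum_y\sqrt{p(y)}\le\sqrt n$.
\end{proof}

Next we show that the hypotheses for which a round is calm nearly agree on every remaining test.

\begin{lemma}\label{lem:center}
For each round $i$ there is a family of laws $q^i$, determined by $\Psi_i$, such that
\[
M_i=\max_{e\notin\dom(\Psi_i)}\sum_yp_i(y)\chi_i(y)\,h(P_{y,e},q^i_e)
\]
satisfies $\E M_i\le16B\,I_i/b$. An empty maximum is taken to be zero.
\end{lemma}

\begin{proof}
Condition on $\Psi_{i-1}=\psi$. This fixes the batch $S$ and the set of remaining tests. Let $w(x,y)$ be the probability that $X=x$, $Y=y$ and round $i$ is calm for $y$. Whenever $w(x,y)>0$,
\[
w(x,y)=\mu(x)p_{i-1}(y)R_i(y)\le\mu(x)p_{i-1}(y)\theta_y\le B\mu(x)w(\cdot,y).
\]
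So Lemma~\ref{lem:gap} applies. Dropping weight cannot increase $V_x$, and thus $\sum_xV_x(\sigma_e)\le\E[\Var_{p_i}(\sigma_e)\mid\psi]$. Together with \eqref{eq:greedy}, this gives
\[
\sum_x\max_eV_x(\sigma_e)\le\frac{8B}b\,I(Y;\Phi(S)\mid\psi),
\]
where $e$ ranges over the remaining tests.

Fix $x$ and $e$. If $y'$ is drawn with probability proportional to $w(x,y')$, then $\sum_yw(x,y)h(P_{y,e},P_{y',e})$ has mean $2V_x(\sigma_e)$. Let $q^i_e=P_{y',e}$ for a $y'$ that does at least this well, choosing arbitrarily if row $x$ is zero. Then $\mu(x)M_i\le2\max_eV_x(\sigma_e)$ on the outcome $x$. Sum over $x$ and average over $\psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $j=\lceil r/4\rceil$ and $B=1024(n/\eta^2)^{1/j}$. Define
\[
A_i(y)=\chi_i(y)\,h\big(\Lambda(\Psi,P_y),\Lambda(\Psi,q^i)\big),
\qquad
L_i(y,z)=\sum_{e\in\dom(z)\setminus\dom(\Psi_i)}h(P_{y,e},q^i_e).
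\]
We first bound $\E A_i(Y)$. Given $(\Psi,Y)$, the law of $Z$ is $\Lambda(\Psi,P_Y)$. Since $\dom(\Psi_i)\subseteq\dom(\Psi)$, the first part of Lemma~\ref{lem:chain} gives
\[
\E A_i(Y)\le34\,\E\big[\chi_i(Y)\min(1,L_i(Y,Z))\big].
\]
The right side involves only $\Psi_i$, $Y$ and $Z$. Given $(\Psi_i,Y)$, the law of $Z$ is $\Lambda(\Psi_i,P_Y)$. By the second part of Lemma~\ref{lem:chain},
\[
\E A_i(Y)\le34\cdot70\;\E\Big[\sum_yp_i(y)\chi_i(y)\,\E_{z\sim\Lambda(\Psi_i,q^i)}L_i(y,z)\Big].
\]
The law of $z$ no longer depends on $y$, so we may sum over $y$ first. As $z$ contains at most $k$ tests, the expression in brackets is at most $kM_i$. By Lemma~\ref{lem:center},
\begin{equation}\label{eq:A}
\sum_{i=1}^r\E A_i(Y)\le CB\,\frac kb\,I(\pi).
\end{equation}

There are at most $2^r\le16^j$ sets of $j$ rounds. By Lemma~\ref{lem:calm}, the probability that at least $j$ rounds fail to be calm for $Y$ is at most $\sqrt n\,(32/\sqrt B)^j=\eta$. The same holds for $Y'$. So, with probability at least $1-2\eta$, more than $r/2$ rounds are calm for both. For each such round $i$, the triangle inequality gives
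\[
h\big(\Lambda(\Psi,P_Y),\Lambda(\Psi,P_{Y'})\big)\le2A_i(Y)+2A_i(Y').
\]
Average over these rounds, and use $h\le2$ on the exceptional event. We obtain
\[
D\le4\eta+\frac8r\sum_{i=1}^r\E A_i(Y).
\]
The lemma follows from \eqref{eq:A} and $B\le1024(n/\eta^2)^{4/r}$.
\end{proof}

\section{Semi Adaptive Value of Information}

\subsection{Performance}

We now prove our main upper bound.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$, and suppose that
\[
rb\ge C\Big(\frac n{\eps^4}\Big)^{4/r}\frac{k\,H(Y)}{\eps^2}.
\]
Then for every policy $\pi^*$ with at most $k$ tests, there is a randomized function $Z'$ of the observations of $\pi_{r,b}$ such that $(Y,Z')$ is within total variation distance $\eps$ of $(Y,\Psi^{\pi^*})$. Consequently,
\[
f_u(\pi_{r,b})\ge f_u(\pi^*)-\eps
\]
for every utility $u$ with values in $[0,1]$. When $r\ge\ln(n/\eps)$, it suffices that $rb\ge Ck\ln n/\eps^2$.
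\end{theorem}

\begin{proof}
Lemma~\ref{lem:key} with $\eta=\eps^2/8$, together with $I(\pi)\le H(Y)$, gives $D\le\eps^2$. Draw $Y'$ from the posterior and then draw $Z'$ from $\Lambda(\Psi,P_{Y'})$. Given $(\Psi,Y,Y')$, the laws of $Z$ and $Z'$ are $\Lambda(\Psi,P_Y)$ and $\Lambda(\Psi,P_{Y'})$. By Jensen's inequality, the total variation distance between $(Y,Z)$ and $(Y,Z')$ is at most $\sqrt D\le\eps$. Hence the decision that $\pi^*$ would make on $Z'$ has expected utility at least $f_u(\pi^*)-\eps$. The best decision given $\Psi$ does at least as well.
\end{proof}

The simulation is used only in the analysis, and the policy itself can be run in randomized polynomial time. The greedy score is an expectation, over $\Phi(S)$, of a number in $[0,\ln n]$ that is computed from an explicit posterior. By sampling, we can estimate all scores within $\xi$ in time polynomial in the input size, $\ell$ and $1/\xi$, with failure probability at most $\xi/\ln n$ per round. We include the random bits of each round in the history before its outcomes are seen. Then \eqref{eq:greedy} acquires an additive error of expectation at most $3\xi$, and $D$ acquires an error $O(Bk\xi)$. An inverse polynomial $\xi$ therefore preserves all of our guarantees.

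\subsection{Query Complexity}

For fixed $\eps$ and $\gamma>0$, Theorem~\ref{thm:main} shows that $O(\log n/\log\log n)$ batch queries suffice with $O(k\log^{1+\gamma}n)$ tests. For repeatable tests we can also find the exact exponent of $n$, which Proposition~\ref{prop:threshold} shows to be optimal.

\begin{theorem}\label{thm:repeat}
If tests are repeatable, then the conclusions of Theorem~\ref{thm:main} hold whenever
\[
b\ge C\Big(\frac n{\eps^4}\Big)^{1/r}\frac{k\,H(Y)}{\eps^2}.
\]
\end{theorem}

\begin{proof}
Every test always has an unused copy. Thus \eqref{eq:greedy} and Lemma~\ref{lem:center} cover all tests, with the same $q^i_e$ for all copies of $e$. Let $\pi^*$ run on copies of its own. Given $(\Psi,Y)$, its observations then have law $\Lambda(P_Y)$, where $\Lambda(q)=\Lambda(\emptyset,q)$. As before, it suffices to show that $D=\E\,h(\Lambda(P_Y),\Lambda(P_{Y'}))\le\eps^2$.

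Let $\eta=\eps^2/8$ and $B=4(n/\eta^2)^{1/r}$. By Lemma~\ref{lem:calm}, with probability at least $1-2\eta$, each of $Y$ and $Y'$ has a calm round. Let $\nu^i_e$ be the expected number of runs of test $e$ under $\Lambda(q^i)$. These numbers are determined by $\Psi_i$ and sum to at most $k$. Put
\[
F_i(y)=\sum_e\nu^i_e\,h(P_{y,e},q^i_e),\qquad
G_i=\sum_e\nu^i_e\,h(P_{Y,e},P_{Y',e}).
\]
Lemma~\ref{lem:center} gives $\E[\chi_i(Y)F_i(Y)]\le16BkI_i/b$. For $i<r$, the law of total variance gives
\[
\E[h(P_{Y,e},P_{Y',e})\mid\Psi_i]=2\,\E[\Var_{p_r}(\sigma_e)\mid\Psi_i]\le2\,\E[\Var_{p_{i+1}}(\sigma_e)\mid\Psi_i].
\]
Hence $\E G_i\le2kI_{i+1}/b$ by \eqref{eq:greedy}.

By Lemma~\ref{lem:chain}, $h(\Lambda(P_Y),\Lambda(P_{Y'}))\le68(F_i(Y)+F_i(Y'))$ for every $i$. Suppose that both hypotheses have a calm round. Either round $r$ is calm for both, or some round $i<r$ is calm for one of them, say $Y$. In the second case we use $F_i(Y')\le2F_i(Y)+2G_i$. In both cases,
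\[
h\big(\Lambda(P_Y),\Lambda(P_{Y'})\big)\le204\sum_{i\le r}\big(\chi_i(Y)F_i(Y)+\chi_i(Y')F_i(Y')\big)+136\sum_{i<r}G_i.
\]
Taking expectations, $D\le4\eta+O(BkH(Y)/b)\le\eps^2$.
\end{proof}

\section{Semi Adaptive Information Maximization}

For mutual information we obtain a multiplicative guarantee, because the bound in Lemma~\ref{lem:key} scales with the information that batch greedy itself collects.

\begin{theorem}\label{thm:info}
Let $\delta\in(0,1/2]$ and $\ell=rb$. For every policy $\pi^*$ with at most $k$ tests, in the notation of Section~\ref{sec:key},
\[
I(\pi^*)-I(\pi_{r,b})\le I(Y;Z\mid\Psi)\le\delta+C\Big(\frac n\delta\Big)^{12/r}\frac{k\ln(n/\delta)}\ell\,I(\pi_{r,b}).
\]
\end{theorem}

\begin{proof}
The first inequality follows from $I(Y;Z)\le I(Y;Z,\Psi)$. For the second we use the following inequality of Birg\'e and Massart \cite{bm}: if $P\le TQ$ pointwise, then $\KL(P\|Q)\le(2+\ln T)\,h(P,Q)$.

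Condition on $\Psi$. Write $\Lambda_y=\Lambda(\Psi,P_y)$ and $\bar\Lambda=\sum_yp_r(y)\Lambda_y$. The mutual information between $Y$ and $Z$ is $\sum_yp_r(y)\KL(\Lambda_y\|\bar\Lambda)$, and $\Lambda_y\le\bar\Lambda/p_r(y)$. A hypothesis with $p_r(y)<(\delta/2n)^2$ contributes at most $p_r(y)\ln(1/p_r(y))\le\sqrt{p_r(y)}\le\delta/(2n)$. For every other hypothesis, with $\kappa=2+2\ln(2n/\delta)$,
\[
\KL(\Lambda_y\|\bar\Lambda)\le\kappa\,h(\Lambda_y,\bar\Lambda)\le\kappa\sum_{y'}p_r(y')\,h(\Lambda_y,\Lambda_{y'}).
\]
Thus $I(Y;Z\mid\Psi)\le\delta/2+\kappa D$. Apply Lemma~\ref{lem:key} with $\eta=\delta/(8\kappa)$, and note that $n/\eta^2=O((n/\delta)^3)$.
\end{proof}

Iterating the theorem gives the bound of \cite{chkk}, up to constants, in batches and without $S_{\min}$.

\begin{corollary}\label{cor:info}
Let $1\le b\le k$, $\ell=rb$ and $\delta\in(0,1/2]$. For every policy $\pi^*$ with at most $k$ tests,
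\[
I(\pi_{r,b})\ge\Big(1-2^{-\lfloor\ell/(Ck\ln(n/\delta))\rfloor}\Big)\big(I(\pi^*)-\delta\big).
\]
\end{corollary}

\begin{proof}
We may assume that $I(\pi^*)>\delta$. Group the rounds into phases of $r_0=\lceil C_1k\ln(n/\delta)/b\rceil$ rounds, where $C_1\ge1$. Then $(n/\delta)^{12/r_0}\le e^{12}$. For a large absolute constant $C_1$, the coefficient of $I(\pi_{r_0,b})$ in Theorem~\ref{thm:info} is therefore at most one.

Let $J_t$ be the information collected in the first $t$ phases. Condition on the observations $\psi$ made before phase $t$. Apply Theorem~\ref{thm:info} to the posterior, the remaining tests, and the policy that follows $\pi^*$ while reading known outcomes from $\psi$. After averaging over $\psi$, the information in $Z$ about $Y$, given the first $t$ phases, is at most $\delta+J_t-J_{t-1}$. It is also at least $I(\pi^*)-J_t$. Rearranging,
\[
I(\pi^*)-\delta-J_t\le\tfrac12\big(I(\pi^*)-\delta-J_{t-1}\big).
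\]
Each phase uses a budget of $r_0b=O(k\ln(n/\delta))$ tests, and the corollary follows.
\end{proof}

\section{Hardness}

The lower bounds in this section hold for policies with unlimited computation. The first shows that the budget in Theorem~\ref{thm:main} is optimal in $k$, $n$ and $\eps$. It allows the policy to know the utility and to choose its batch sizes adaptively.

\begin{theorem}\label{thm:hard}
Let $c=2^{-14}$, let $n$ be sufficiently large, and let $1\le k\le n^{1/4}$ and $n^{-1/20}\le\eps\le1/32$. There is an instance with $n$ equally likely hypotheses, at most $n$ binary tests, a utility $u$ with values in $[0,1]$, and a policy $\pi^*$ with $k$ tests, such that the following holds. Every policy $\pi$ with at most $ck/\ln n$ rounds and at most $ck\ln n/\eps^2$ tests has $f_u(\pi)<f_u(\pi^*)-\eps$.
\end{theorem}

\begin{proof}
Let $r=\lfloor ck/\ln n\rfloor$ and $\ell=\lfloor ck\ln n/\eps^2\rfloor\le n^{0.4}$. The decisions will be paths in a binary tree, and a path will be good if its turns agree with weak signals at its nodes. A sequential policy can follow the signals. A batch policy must choose long stretches of a path before it sees them. We first use exponentially many hypotheses and reduce their number at the end.

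\medskip\noindent\emph{The tree.}
Let $E=[k]\times[\lceil\sqrt n\rceil]$. Consider the binary tree whose nodes at level $t\in[k]$ are the strings in $\{\pm1\}^{t-1}$. Label each node at level $t$ by an independent uniform test with first coordinate $t$. Given $U\subseteq E$, call a nonempty set of nodes \emph{$U$-dense} if at least a $1/16$ fraction of its nodes have labels in $U$.

There are at most $4^M$ subtrees with $M$ nodes that contain the root. If $|U|\le\ell$, each node has its label in $U$ with probability at most $n^{-0.1}$. So each such subtree is $U$-dense with probability at most $2^Mn^{-M/160}$. For large $n$,
\[
(n+1)^\ell\sum_{M\ge n}\big(8n^{-1/160}\big)^M<1.
\]
We can therefore fix a labeling with the following property:
\begin{equation}\label{eq:sparse}
\text{if $|U|\le\ell$, every $U$-dense subtree containing the root has fewer than $n$ nodes.}
\end{equation}

\medskip\noindent\emph{The large instance.}
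Let $\theta=1/\sqrt k$, $\alpha=16\eps/k$ and $\beta=\tan\alpha/\tan\theta\le32\eps/\sqrt k$. The hypothesis is a uniform vector $g\in\{\pm1\}^E$. Test $e$ returns a sign with mean $\beta g_e$. A decision is a string $a\in\{\pm1\}^k$. Its proper prefixes form a path in the tree, with distinct labels $e_1(a),\dots,e_k(a)$. The utility is
\[
u(a,g)=\frac12+\frac12\sin\Big(\theta\sum_{t=1}^ka_t\,g_{e_t(a)}\Big).
\]
The outcomes of the tests are independent uniform signs when $g$ is averaged out. Given observations $\psi$, the coordinates of $g$ are independent, with mean $\beta\psi(e)$ for $e\in\dom(\psi)$ and mean zero otherwise. Define the \emph{agreement}
\[
N(a,\psi)=\sum_{t:\,e_t(a)\in\dom(\psi)}a_t\,\psi(e_t(a)).
\]
A sign $s$ with mean $m$ has $\E e^{\mathrm i\theta s}=\cos\theta+\mathrm im\sin\theta$. For $m=\pm\beta$ this number has argument $\pm\alpha$, and its modulus always lies in $[\cos\theta,1]$. Multiplying along the path and using $\cos^k\theta\ge1/2$, we get
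\begin{equation}\label{eq:value}
\E[u(a,g)\mid\psi]=\frac12+\frac\rho2\sin\big(\alpha N(a,\psi)\big)\qquad\text{for some }\rho\in[1/2,1].
\end{equation}
The policy $\pi^*$ starts at the root, runs the test at the current node, and turns according to its outcome. Its agreement is $k$, so its value is at least $\frac12+\frac14\sin(16\eps)\ge\frac12+3\eps$.

\medskip\noindent\emph{Batch policies have small agreement.}
Fix a policy with $r$ rounds and at most $\ell$ tests, and let $\Psi$ be its observations. Let $S_i$ be its $i$th batch and let $U_i=S_1\cup\dots\cup S_i$. An \emph{exit} from a set of nodes $T$ is a downward path, disjoint from $T$, whose top node is the root or a child of a node in $T$.

Let $T_0=\emptyset$. Obtain $T_i$ from $T_{i-1}$ by adding $U_i$-dense exits, in a fixed order, until none is left. Then $T_i$ is empty or is a $U_i$-dense subtree containing the root, so $|T_i|<n$ by \eqref{eq:sparse}. Moreover, $T_i$ is determined before the outcomes of round $i$ are seen.

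For a decision $a$, let $N_i(a)$ be the part of $N(a,\Psi)$ that comes from nodes in $T_i$ with labels in $S_i$. Let $k_i(a)$ be the number of these nodes. As a linear form in the outcomes of round $i$, $N_i(a)$ is determined by the last node of the path in $T_i$ and the turn taken there. So there are at most $2n$ nonzero forms in each round. By Hoeffding's inequality and a union bound, with probability at least $1-4/n$,
\[
|N_i(a)|\le\sqrt{6k_i(a)\ln n}\qquad\text{for all $i$ and $a$.}
\]
Since $\sum_ik_i(a)\le k$, on this event $\sum_i|N_i(a)|\le\sqrt{6rk\ln n}\le k/16$.

To count the remaining terms, cut the path of $a$ into its pieces in $T_j\setminus T_{j-1}$ for $j=1,\dots,r+1$, where $T_{r+1}$ is the whole tree. A node in piece $j$ whose label is tested in a round $i\ge j$ is counted in $N_i(a)$. The other tested nodes in piece $j$ have labels in $U_{j-1}$. Piece $j$, if nonempty, is an exit from $T_{j-1}$, so it is not $U_{j-1}$-dense. Hence at most $k/16$ terms remain in total.

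Thus $\max_a|N(a,\Psi)|\le k/8$ with probability at least $1-4/n$. By \eqref{eq:value}, the value of the policy is at most $\frac12+\eps+4/n$.

\medskip\noindent\emph{Reducing the number of hypotheses.}
Draw $g^1,\dots,g^n$ independently and uniformly, and use them as $n$ equally likely hypotheses. Put $K=n^{1/8}$ and
\[
\Gamma_\psi(g)=\prod_{e\in\dom(\psi)}\big(1+\beta\psi(e)g_e\big).
\]
There are at most $(2n+1)^\ell2^k\le e^{\sqrt n}$ pairs $(\psi,a)$ with $|\dom(\psi)|\le\ell$. By Hoeffding's inequality, each pair violates
\begin{equation}\label{eq:sample}
\frac1n\sum_{y=1}^n\min\big(\Gamma_\psi(g^y),K\big)\,u(a,g^y)\le\E_g\big[\Gamma_\psi(g)u(a,g)\big]+n^{-1/8}
\end{equation}
with probability at most $e^{-2\sqrt n}$. The expected utility of $\pi^*$, with the decision described above, is an average of $n$ independent variables in $[0,1]$. So we can fix a sample for which \eqref{eq:sample} always holds and $f_u(\pi^*)\ge\frac12+3\eps-n^{-1/8}$.

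Consider any policy $\pi$ with $r$ rounds and at most $\ell$ tests, together with any decision rule. Under $g$, it reaches a leaf $\psi$ of its decision tree with probability $2^{-|\dom(\psi)|}\Gamma_\psi(g)$. The weights $2^{-|\dom(\psi)|}$ sum to one over the leaves. Under $g$, each test multiplies $\Gamma$ by a factor with conditional mean $1+\beta^2$. Since $\beta^2\ell\le(\ln n)/16$, Markov's inequality gives
\[
\Pr[\Gamma_\Psi(g)>K\mid g]\le(1+\beta^2)^\ell/K\le n^{-1/16}\qquad\text{for every }g.
\]
This event contributes at most $n^{-1/16}$ to the value. By \eqref{eq:sample}, the rest of the value exceeds the value in the large instance by at most $n^{-1/8}$. Hence
\[
f_u(\pi)\le\frac12+\eps+\frac4n+n^{-1/16}+n^{-1/8}.
\]
Since $\eps\ge n^{-1/20}$, this is less than $f_u(\pi^*)-\eps$ for large $n$.
\end{proof}

Taking $k=\lfloor n^{1/4}\rfloor$ in Theorem~\ref{thm:hard} and comparing with Theorem~\ref{thm:main} determines the price of batching.

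\begin{corollary}
Let $n$ be sufficiently large, $\ln n\le r\le n^{1/5}$ and $n^{-1/20}\le\eps\le1/32$. Consider the least factor by which an $r$-round policy must increase the budget in order to come within $\eps$ of the optimal sequential value. In the worst case over budgets and over instances with $n$ hypotheses, this factor is $\Theta(\log n/\eps^2)$. Batch greedy attains it in $\lceil\ln n\rceil$ rounds.
\end{corollary}

For fewer rounds, the folklore example of binary search gives the lower bound that complements Theorem~\ref{thm:repeat}.

\begin{proposition}\label{prop:threshold}
There is a noiseless instance on which $k=\lceil\log_2n\rceil$ sequential tests achieve value $1$ and information $\ln n$, while $r$ batches of size at most $b$ achieve value at most $(b+1)^r/n$ and information at most $r\ln(b+1)$.
\end{proposition}

\begin{proof}
Let $Y$ be uniform on $[n]$, let the tests be $\one[Y\le j]$, and let $u(a,y)=\one[a=y]$. Binary search identifies $Y$. A batch of $b$ tests has at most $b+1$ possible outcomes, so $r$ batches have at most $(b+1)^r$.
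\end{proof}

Value $1/2$ thus requires $b\ge(n/2)^{1/r}-1$. For either objective, a constant fraction of the optimum with polylogarithmic overhead requires $\Omega(\log n/\log\log n)$ rounds.

\section{Conclusion}

We showed that logarithmically many greedy batches can stand in for any sequential experiment with conditionally independent tests, whatever the noise and whatever bounded utility is used afterwards. The price is a factor $\Theta(\log n/\eps^2)$ in the number of tests, and in the worst case only an almost fully sequential policy can avoid it. Two questions remain. For persistent noise and few rounds, our exponents $4/r$ and $1/r$ differ by a constant factor. Also, Theorem~\ref{thm:hard} uses $2^k$ decisions, so it does not rule out a smaller overhead for few decisions or for the mutual information objective.

\begin{thebibliography}{99}\small
\bibitem{aak} A. Agarwal, S. Assadi and S. Khanna. Stochastic submodular cover with limited adaptivity. In \emph{SODA}, 2019.
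\bibitem{bm} L. Birg\'e and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli}, 4(3), 1998.
\bibitem{chkk} Y. Chen, S. H. Hassani, A. Karbasi and A. Krause. Sequential information maximization: When is greedy near-optimal? In \emph{COLT}, 2015.
\bibitem{eced} Y. Chen, S. H. Hassani and A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. In \emph{AISTATS}, 2017.
\bibitem{surrogates} Y. Chen, S. Javdani, A. Karbasi, J. A. Bagnell, S. Srinivasa and A. Krause. Submodular surrogates for value of information. In \emph{AAAI}, 2015.
\bibitem{ck} Y. Chen and A. Krause. Near-optimal batch mode active learning and adaptive submodular optimization. In \emph{ICML}, 2013.
\bibitem{balar} A. Echarghaoui, D. Wu and E. B. Fox. BALAR: A Bayesian agentic loop for active reasoning. arXiv:2605.05386, 2026.
\bibitem{ekm} H. Esfandiari, A. Karbasi and V. Mirrokni. Adaptivity in adaptive submodularity. In \emph{COLT}, 2021. arXiv:1911.03620.
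\bibitem{fhqr} D. J. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. In \emph{NeurIPS}, 2024.
\bibitem{ggn} R. Ghuge, A. Gupta and V. Nagarajan. The power of adaptivity for stochastic submodular cover. In \emph{ICML}, 2021.
\bibitem{gk} D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. \emph{JAIR}, 42, 2011.
\bibitem{ec2} D. Golovin, A. Krause and D. Ray. Near-optimal Bayesian active learning with noisy observations. In \emph{NIPS}, 2010.
\bibitem{howard} R. A. Howard. Information value theory. \emph{IEEE Transactions on Systems Science and Cybernetics}, 2(1), 1966.
\bibitem{js} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.
\bibitem{jayram} T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In \emph{APPROX-RANDOM}, 2009.
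\bibitem{batchbald} A. Kirsch, J. van Amersfoort and Y. Gal. BatchBALD: Efficient and diverse batch acquisition for deep Bayesian active learning. In \emph{NeurIPS}, 2019.
\bibitem{kg} A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. In \emph{UAI}, 2005.
\bibitem{lindley} D. V. Lindley. On a measure of the information provided by an experiment. \emph{Annals of Mathematical Statistics}, 27(4), 1956.
\bibitem{nj} M. Naghshvar and T. Javidi. Active sequential hypothesis testing. \emph{Annals of Statistics}, 41(6), 2013.
\bibitem{rst} A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161, 2015.
\bibitem{rvr} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 17, 2016.
\bibitem{ss} D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. \emph{SIAM Journal on Computing}, 40(6), 2011.
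\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
For $e\in\dom(\psi)$, replace both $q_e$ and $q'_e$ by the point mass at $\psi(e)$. Pad $\pi^*$ with trivial tests so that it always takes $k$ steps. Work under $\Lambda=\Lambda(\psi,q)$, and write $\Lambda'=\Lambda(\psi,q')$. Let $e_t$ and $x_t$ be the test and the outcome at step $t$, and put
\[
h_t=h(q_{e_t},q'_{e_t}),\qquad L_t=\sum_{s\le t}h_s,\qquad W_t=\prod_{s\le t}\sqrt{\frac{q'_{e_s}(x_s)}{q_{e_s}(x_s)}}.
\]
Given the first $t-1$ steps, $W_t$ has mean $W_{t-1}(1-h_t/2)$. Also, $W_t^2$ is a supermartingale that starts at $1$, and $h(\Lambda,\Lambda')=2(1-\E W_k)$.

Let $\tau$ be the first step at which $W_t>2$ or $L_t\ge1$, and let $\tau=k$ if there is none. Since $h_t\le2$, we have $L_\tau\le3\min(1,L)$. Therefore
\[
\Delta:=2(1-\E W_\tau)=\E\sum_{t\le\tau}W_{t-1}h_t\le2\,\E L_\tau\le6m.
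\]
As $\E W_\tau^2\le1$, we also have $\E(W_\tau-1)^2\le\Delta$.

If $\tau<k$, there are two cases. Either $W_\tau>2$, and then $W_\tau\le2(W_\tau-1)^2$. Or $W_\tau\le2$ and $L\ge1$. It follows that, for every value of $\tau$,
\[
W_\tau-W_k\le2(W_\tau-1)^2+2\min(1,L).
\]
Hence $h(\Lambda,\Lambda')=\Delta+2\,\E[W_\tau-W_k]\le5\Delta+4m\le34m$, which is the first claim.

For the second claim, multiply the inequality
\[
\Lambda'(z)\le2\Lambda(z)+2\big(\sqrt{\Lambda'(z)}-\sqrt{\Lambda(z)}\big)^2
\]
by $\min(1,L(z))$ and sum over $z$. This gives $\E_{\Lambda'}\min(1,L)\le2m+2h(\Lambda,\Lambda')\le70m$.
\end{proof}

\end{document}
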